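# Approximation Schemes for Failure-Aware Placement in Hierarchies of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the placement of identical tasks on machines that form the leaves of a capacitated tree of failure domains. When domains fail independently, the aim is to minimize the probability of losing more than $F$ tasks. For trees with a constant number $L$ of levels, Korupolu and Rajaraman approximated this probability within an additive $\varepsilon$, while relaxing $F$ to $(L+\varepsilon)F$. They asked whether the dependence on $L$ can be removed.

We remove it, and we also make the error multiplicative. For fixed $\delta,\varepsilon>0$ and trees of any depth, we compute in polynomial time a placement whose probability of losing more than $(1+\delta)F$ tasks is at most $1+\varepsilon$ times the optimum for the bound $F$. Unless P = NP, neither $\delta$ nor $\varepsilon$ can be set to zero.

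The same method gives a PTAS for integral placement in any hierarchy against an adversary with a weight budget, a problem that we show is strongly NP-hard. Finally, when $F$ is polynomially bounded, we achieve any fixed additive error without relaxing $F$, in quasi-polynomial time.

## 1. Introduction

Machines in a data center share racks, switches and power supplies, so one fault can disable many tasks of a job. A scheduler can limit the damage by taking this hierarchy into account. Korupolu and Rajaraman [12] formalized the problem as *failure-aware placement*, for both adversarial and probabilistic failures.

Their guarantee for probabilistic failures has three limitations. The permitted number of lost tasks grows with the number of levels. The running time is polynomial only when that number is constant. The error in the probability is additive, which says little when the best placement fails once in a million trials. The main result of this paper, Theorem 3, removes all three.

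### 1.1 Problem Setup

We are given a rooted tree with $n$ nodes, whose leaves are *machines*, and an integer capacity $C_v$ for each node $v$. A node counts as its own ancestor and as lying below itself. A *placement* $P$ assigns $N$ identical, indivisible tasks to machines, with at most $C_v$ tasks below each $v$. We assume that a placement exists.

When a set $S$ of nodes fails, $\mathrm{loss}(P,S)$ is the number of tasks on machines with an ancestor in $S$. An instance is *single-level* if the root cannot fail and all other nodes are machines. Numbers are written in binary, and $|I|$ is the input length. Throughout, $\delta,\varepsilon\in(0,1/2]$, and all algorithms are deterministic.

### 1.2 Overview of results and techniques

**Adversarial failures.** We begin with the worst-case model.

**Definition 1** (Placement against adversarial failures). *In HierRobustFAP, each node has an integer weight $w_v\ge0$, and the adversary has an integer budget $W\ge0$. We seek a placement attaining*
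$$F^*=\min_P\ \max_{S:\,w(S)\le W}\mathrm{loss}(P,S).$$
*RobustFAP is the single-level case.*

RobustFAP is known to be co-NP-hard and to have a PTAS. For integral placements in hierarchies, the known guarantee bounds only the expected loss against an oblivious adversary [12, Theorems 1 and 4, Lemma 6].

**Theorem 1.** *RobustFAP is NP-hard even when all numbers are written in unary. (Section 2)*

**Theorem 2.** *For HierRobustFAP on trees of any depth, a placement with worst-case loss at most $(1+\delta)F^*$ can be computed in time $(|I|/\delta)^{O(\delta^{-5})}$. (Section 4)*

**Probabilistic failures.** Our main result concerns the following problem.

**Definition 2** (Placement under probabilistic failures). *In HierProbFAP, each node $v$ belongs to $S$ independently with a rational probability $p_v$. Given an integer $F\ge0$, we seek a placement attaining*
$$\rho^*=\min_P\ \Pr[\mathrm{loss}(P,S)>F].$$
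*ProbFAP is the single-level case.*

For $L$ levels, the algorithm of [12, Theorems 6 and 10] runs in time $n^{\mathrm{poly}(L,1/\varepsilon)}$ and achieves $\Pr[\mathrm{loss}(P,S)>(L+\varepsilon)F]\le\rho^*+\varepsilon$.

**Theorem 3** (Main result). *For HierProbFAP on trees of any depth, a placement $P$ with*
$$\Pr[\mathrm{loss}(P,S)>(1+\delta)F]\le(1+\varepsilon)\rho^*$$
*can be computed in time $(|I|/(\delta\varepsilon))^{O(\delta^{-6}\log^2(1/\varepsilon))}$. (Section 5)*

The guarantee holds even when $\rho^*$ is exponentially small or zero. Both relaxations are needed, already for one level.

**Theorem 4.** *The following tasks are NP-hard for ProbFAP. (Section 2)*

*(a) For any constant $\alpha$, finding $P$ with $\Pr[\mathrm{loss}(P,S)>F]\le2^{n^\alpha}\rho^*$, even when $F$ is polynomial in $n$.*

*(b) For any $\delta$, finding $P$ with $\Pr[\mathrm{loss}(P,S)>(1+\delta)F]\le\rho^*$.*

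Losses are integers, so Theorems 1 and 4(a) also rule out running times polynomial in $|I|$ and $1/\delta$ in Theorems 2 and 3, unless P = NP. If an additive error is acceptable, $F$ can be kept exact at a higher cost.

**Theorem 5.** *Let $q=n(F+1)+1$. For HierProbFAP on trees of any depth, a placement with $\Pr[\mathrm{loss}(P,S)>F]\le\rho^*+\varepsilon$ can be computed in time $|I|^{O(1)}(q/\varepsilon)^{O(\varepsilon^{-2}\log^3q)}$. (Section 5)*

**Techniques.** The factor $L$ in [12] arises because each level is allowed its own $F$ failures. We classify nodes by load instead. Only a constant number of disjoint, heavily loaded subtrees can fail before the loss exceeds $F$. The lightly loaded subtrees are handled by a bound with one parameter: a Lagrangian bound against an adversary, and a Chernoff bound under random failures. After a small shift of the threshold, these bounds are essentially tight.

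The difficulty is that a failure high in the tree hides all failures below it, so the best parameter depends on which nodes have failed. Lemma 3 shows that a constant number of parameter values, together with a partition of the tree into a constant number of pieces, serves all cases at once.

### 1.3 Related work

**Placement and interdiction.** We know of no earlier improvement on the hierarchical guarantees of [12]. Mills, Chandrasekaran and Mittal [15] solve replica placement in trees for a lexicographic objective without weights or probabilities. Knapsack interdiction [2, 3, 16] is a related min-max problem without nested failures. Treating large items explicitly and relaxing the adversary's problem on small items is a standard approach there and in [12].

**Stochastic knapsack.** Li and Deshpande [13] and Li and Yuan [14] give additive bicriteria schemes for threshold probabilities of sums of independent variables. Goel and Indyk [8] obtain multiplicative guarantees for special distributions. Daskalakis et al. [4] and De [5] keep the threshold exact for certain classes of independent summands. In our setting, losses on different machines are dependent.

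**Tools.** Our Chernoff bounds use effective bandwidths [10], which Kleinberg, Rabani and Tardos [11] applied to approximation algorithms. Lemma 5 uses Cramér's change of measure [6]. The greedy tree partition is in the style of Frederickson [7], and Lemma 2 is state-space trimming [9, 17]. Theorem 5 combines the exponential sums of [13] with the Fourier sampling of Bruck and Smolensky [1].

## 2. Hardness of single-level placement

### 2.1 Hardness of RobustFAP

**Proof of Theorem 1:** We reduce from Vertex Cover. Take a graph on $\{1,\dots,m\}$ and an integer $k\le m$. Let $a_i=2mi^2+i$ and $A=3m^3$, so that $0<a_i\le A$. For $i\ne j$, the sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$.

Set $W=25A$ and $F=3W+1$, and create the following machines.

- Vertex $i$ gets a machine of weight $w_i=5A+a_i$ and capacity $3w_i+1$.
- Edge $ij$ gets a machine of weight $w_{ij}=15A-a_i-a_j$ and capacity $3w_{ij}$.

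Let $N$ be the total capacity minus $k$. Call a placement *safe* if no set of weight at most $W$ holds more than $F$ tasks.

Four vertex machines weigh less than $W$, and five weigh more. Two edge machines weigh more than $W$. One edge machine weighs less than $W$ together with one vertex machine, and more together with three. The sets of weight exactly $W$ are therefore the triples formed by an edge and its endpoints. Each has capacity $F+1$. A set of weight at most $W-1$ has capacity at most $3(W-1)+4=F$.

Thus a placement is safe exactly when every such triple contains a machine that is not full. A vertex cover of size $k$ gives a safe placement, by leaving one slot empty at each of its vertices. Conversely, a safe placement has at most $k$ machines that are not full. Replacing each edge among them by an endpoint gives a vertex cover. □

### 2.2 Hardness of ProbFAP

**Proof of Theorem 4:** (a) In the instance above, let a machine of weight $w$ fail with probability $2^{-gw}$, where $g=n+\lceil n^\alpha\rceil+1$. A safe placement loses more than $F$ tasks with probability at most $2^{n-g(W+1)}$. An unsafe one does so with probability at least $2^{-gW}$. The ratio exceeds $2^{n^\alpha}$, so the algorithm must return a safe placement whenever one exists. Safety can be checked by inspecting the triples.

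(b) Take a Partition instance of positive integers $a_i$ with sum $A=2N$. Give machine $i$ capacity $a_i$ and failure probability $a_i/A^2$. Set $F=0$, so that $\delta$ has no effect. The set $J$ of machines used by a placement has $a(J)\ge N$. By inclusion-exclusion, the failure probability lies between $(a(J)-1/2)/A^2$ and $a(J)/A^2$. Hence an optimal placement has $a(J)=N$ exactly when a partition exists. □

## 3. Hierarchies of arbitrary depth: Pieces and signatures

We may assume that each node has at most two children. This requires at most $n$ auxiliary nodes, each with capacity $N$, weight $W+1$ and failure probability $0$. From now on $n$ includes them, and $r$ denotes the root.

Fix a loss bound $F$. If $F=0$, replace it by $1/2$; this changes neither the event $\mathrm{loss}>F$ nor the event $\mathrm{loss}>(1+\delta)F$. Set
$$\eta=1/\lceil10/\delta\rceil,\qquad t=1+8\eta,\qquad \kappa=\eta\tau,\qquad R=2n/\kappa.$$
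Here $\tau\le\eta$ is the reciprocal of an integer, chosen separately for each model. Note that $\eta\le1/20$.

### 3.1 Sizes and dynamic programming

A *size vector* $y$ gives each machine $i$ a size $y_i\in\{0,1/R,2/R,\dots,1\}\cup\{3\}$. The machine's *allowance* is $\lfloor(1+\eta)Fy_i\rfloor$ if $y_i\le1$, and $N$ otherwise. For a machine, let $\mathrm{cap}_i(y)$ be the smaller of its allowance and $C_i$. For an internal node, let
$$\mathrm{cap}_v(y)=\min\Big\{C_v,\sum_{c\text{ child of }v}\mathrm{cap}_c(y)\Big\}.$$
We call $y$ *admissible* if $\mathrm{cap}_r(y)\ge N$.

Let $y(v)$ be the total size of the machines below $v$. Let $X_v(y,S)$ be the total size of those among them that are disabled by failures within the subtree of $v$. We write $X=X_r$ and omit the arguments when they are clear.

**Lemma 1.** *(a) For every placement $P$, there is an admissible $y$ such that, for all $S$, $\mathrm{loss}(P,S)\le F$ implies $X(y,S)\le1$.*

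*(b) From an admissible $y$ we can efficiently compute a placement $P$ such that, for all $S$, $X(y,S)\le t$ implies $\mathrm{loss}(P,S)\le(1+\delta)F$.*

*Proof.* (a) If machine $i$ holds $P(i)>F$ tasks, set $y_i=3$. Otherwise, obtain $y_i$ by rounding $P(i)/((1+\eta)F)$ up to a multiple of $1/R$. Each allowance is at least $P(i)$, so $y$ is admissible. If the loss is at most $F$, no machine of size 3 is disabled, and $X\le1/(1+\eta)+n/R\le1$.

(b) Distribute $N$ tasks from the root down, sending at most $\mathrm{cap}_v(y)$ into each $v$. If $X\le t$, no machine of size 3 is disabled. The loss is then at most $t(1+\eta)F\le(1+10\eta)F\le(1+\delta)F$. □

The next lemma holds for any finite set of sizes and allowances.

**Lemma 2.** *Suppose that for each node $v$ we have a pseudometric $d_v$, possibly infinite, and a key function, both defined on size vectors for the machines below $v$. Suppose that*

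*(i) $d_v(y,y')\le\sum_{c\text{ child of }v}d_c(y,y')$ for every internal $v$, and*

*(ii) there are at most $Q$ keys at each node, and vectors with equal keys are at distance at most $\gamma$.*

*Then we can compute a list of at most $Q$ vectors that contains, for every admissible $y^*$, an admissible $y$ with $d_r(y,y^*)\le n\gamma$. The time is polynomial in $|I|$, $Q$, the number of sizes and the time to compute a key.*

*Proof.* Work from the leaves up. At a machine, form all sizes. At an internal node, form all combinations of vectors from the children's lists. In either case, keep for each key one vector with the largest $\mathrm{cap}_v$.

Let $n_v$ be the number of nodes below $v$. We claim that the list at $v$ contains a $y$ with $\mathrm{cap}_v(y)\ge\mathrm{cap}_v(y^*)$ and $d_v(y,y^*)\le n_v\gamma$. Combine the vectors given by induction at the children, or take $y^*_v$ at a machine. The result has enough capacity and, by (i), is at distance at most $(n_v-1)\gamma$ from $y^*$. Passing to the kept vector with the same key loses no capacity and adds at most $\gamma$ to the distance. □

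### 3.2 Cutting the tree into pieces

**Markings.** A *marking* is a set $M$ of at most $4/\kappa+1$ nodes that contains $r$ and is closed under lowest common ancestors. For any node $v$, let $T(v)$ consist of $v$ and the nodes reachable downward from $v$ without entering another marked node. The *pieces* $T(a)$, $a\in M$, partition the tree.

An *exit* of $T(v)$ is a marked node whose parent lies in $T(v)$. The lowest common ancestor of two exits is marked and lies in $T(v)$, so it must be $v$. Hence $T(v)$ has at most two exits.

**Large nodes and clusters.** Given $y$ and $M$, a node $v$ is *large* if $y(v)>\tau$ or $v$ is a proper ancestor of a marked node. Otherwise it is *small*. Ancestors of large nodes are large. A *cluster* is the subtree of a topmost small node, and we identify it with its root. Each cluster has size at most $\tau$ and lies within one piece.

Let $Z$ be an antichain of large nodes, and write $y(Z)=\sum_{z\in Z}y(z)$. Define $b(Z)$ by rounding each $y(z)$ up to a multiple of $\kappa$ and adding the results; a total above 2 is replaced by $\infty$. Relative to $Z$:

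- a marked node is *reached* if it has no proper ancestor in $Z$;
- a cluster is *exposed* if it has no ancestor in $Z$;
- a cluster is *charged* if it lies in the piece of a reached node.

Every exposed cluster is charged. So if $Z$ consists of the topmost large nodes of $S$, then
$$X=y(Z)+\sum_{u\text{ exposed}}X_u\ \le\ b(Z)+\sum_{u\text{ charged}}X_u.\tag{1}$$

In each model we will replace $X_u$ by a deterministic quantity $\beta_u(\theta)$. The two sides of (1) then become
$$h(Z,\theta)=y(Z)+\sum_{u\text{ exposed}}\beta_u(\theta),\qquad \hat h(Z,\theta)=b(Z)+\sum_{u\text{ charged}}\beta_u(\theta).$$

**Lemma 3.** *Fix $y$, a finite set $\Gamma$ of positive numbers, and a nondecreasing function $\beta_u:\Gamma\to[0,y(u)]$ for each node $u$. There are a marking $M$ and a set $\Theta\subseteq\Gamma$, with $|\Theta|\le2/\eta$, that have the following property. For every antichain $Z$ of large nodes and every $\theta\in\Gamma$ with $y(Z)\le1$ and $h(Z,\theta)\le1+3\eta$, some $\theta'\in\Theta$ satisfies*
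$$\theta'\ge\theta\qquad\text{and}\qquad\hat h(Z,\theta')\le h(Z,\theta)+4\eta.$$

*Proof.* Define large nodes and clusters by the condition $y(v)>\tau$ alone. We will mark only large nodes and cluster roots, so the marking will not change this classification.

Let $B(\theta)$ be the sum of $\beta_u(\theta)$ over all clusters. The clusters that are not exposed have total size at most $y(Z)$, so $B(\theta)\le h(Z,\theta)$ for every $Z$.

For each $\ell=1,\dots,2/\eta$, put into $\Theta$ the largest $\theta\in\Gamma$ with $B(\theta)\le\ell\eta$, if there is one. If $\Theta$ is empty, then $B>2$ throughout $\Gamma$, and the claim is vacuous with $M=\{r\}$. Otherwise, give each cluster $u$ the *mass* $\beta_u(\max\Theta)$. The total mass is at most 2.

Visit the cluster roots and large nodes from the bottom up. Mark $v$ if the clusters in $T(v)$, as defined by the marks so far, have total mass at least $\kappa$. Distinct marks account for disjoint sets of clusters, so at most $2/\kappa$ nodes are marked. For every large $v$, the mass in $T(v)$ is less than $2\kappa$, because each unmarked child contributes less than $\kappa$. Now add $r$ and close under lowest common ancestors. This leaves at most $4/\kappa+1$ marks and can only shrink the sets $T(v)$.

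Consider $Z$ and $\theta$ as in the statement. Let $\theta'$ be the element chosen for $\ell=\lfloor B(\theta)/\eta\rfloor+1\le2/\eta$. Then $\theta'\ge\theta$ and $B(\theta')\le B(\theta)+\eta$. Also $|Z|\le1/\tau$. The difference $\hat h(Z,\theta')-h(Z,\theta)$ has three parts.

1. Changing $\theta$ to $\theta'$ on the exposed clusters adds at most $\eta$, since every $\beta_u$ is nondecreasing.
2. Rounding the sizes in $Z$ adds at most $|Z|\kappa\le\eta$.
3. A charged cluster that is not exposed has an ancestor $z\in Z$ in its own piece, so it lies in $T(z)$. Such clusters add at most $2\kappa|Z|\le2\eta$. □

### 3.3 Outcomes and signatures

An *outcome* of $T(v)$ is a pair $(b,A)$, where $b\in\{0,\kappa,\dots,2,\infty\}$ and $A$ is a set of exits. An antichain $Z$ of large nodes in $T(v)$ has the outcome $(b(Z),A)$, where $A$ consists of the exits with no ancestor in $Z$.

**Composition rule.** If $v$ is small, the only such antichain is empty, with outcome $(0,\emptyset)$. If $v$ is large, there are two possibilities.

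- The antichain is $\{v\}$, with outcome $(b(\{v\}),\emptyset)$.
- It is a union of antichains in the sets $T(c)$, for the unmarked children $c$. Its outcome is obtained by adding their values $b$, with totals above 2 replaced by $\infty$, and uniting their sets $A$ with the set of marked children.

**Combining pieces.** A tuple $\mathbf o=(o_a)_{a\in M}$ of outcomes $o_a=(b_a,A_a)$ determines a set $M(\mathbf o)$ of marked nodes. It is the least set that contains $r$ and contains $A_a$ whenever it contains $a$. Let $b(\mathbf o)=\sum_{a\in M(\mathbf o)}b_a$, again replacing totals above 2 by $\infty$.

Suppose that antichains $Z_a\subseteq T(a)$ have the outcomes $o_a$ for $a\in M(\mathbf o)$. Their union is then an antichain $Z$ with $b(Z)=b(\mathbf o)$, whose reached nodes are exactly $M(\mathbf o)$. Every antichain of large nodes arises in this way.

**Signatures.** Fix $M$ and $\Theta$. The *signature* of $y$ at $v$ consists of $y(v)$ and of numbers $\pi_a(o)$ and $G_a(\theta)$, which we define separately for each model. Here $a$ ranges over $v$ and the marked nodes below it, $o$ over the outcomes of $T(a)$, and $\theta$ over $\Theta$. A signature has $O(\kappa^{-2})$ coordinates, whatever the depth of the tree.

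## 4. Hierarchical RobustFAP: An approximation scheme

Set $\tau=\eta$. Let $\Gamma$ consist of $1,(1+\eta),(1+\eta)^2,\dots$, ending with the first term that is at least $W/\eta$. Define
$$\beta_u(\theta)=\max_S\big(X_u(y,S)-w(S)/\theta\big),$$
where $S$ ranges over sets of nodes below $u$. This function is nondecreasing and takes values in $[0,y(u)]$.

**Lemma 4.** *Let $0\le W'\le W$ and $0\le s\le1$. Consider a collection of clusters in which every failure set of weight at most $W'$ has $\sum_uX_u\le s$. Then some $\theta\in\Gamma$ satisfies $W'/\theta+\sum_u\beta_u(\theta)\le s+3\eta$.*

*Proof.* Fix a maximizer $S_u(\theta)$ for each $u$ and $\theta$, and let $S(\theta)=\bigcup_uS_u(\theta)$. Weights are integers and $\tau<1$, so $w(S(1))=0$. If $w(S(\theta))\le W'$ for $\theta=\max\Gamma$, then $\sum_u\beta_u(\theta)\le s$ and $W'/\theta\le\eta$, and we are done.

Otherwise, there are consecutive values $\theta$ and $\theta^+=(1+\eta)\theta$ with $w(S(\theta))\le W'<w(S(\theta^+))$. Switch the clusters one at a time from $S_u(\theta)$ to $S_u(\theta^+)$. Stop at the first set $S$ of weight above $W'$. The last switch changed one cluster, so $\sum_uX_u(y,S)\le s+\tau$.

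For either choice $S_u\in\{S_u(\theta),S_u(\theta^+)\}$, we have $\beta_u(\theta)\le X_u(y,S_u)-w(S_u)/\theta^+$. Summing gives $W'/\theta^++\sum_u\beta_u(\theta)\le s+\eta$. Multiplying by $1+\eta$ proves the claim. □

**A certificate.** For a marking $M$ and a nonempty $\Theta\subseteq\Gamma$, let
$$U(y)=\max_{Z:\,w(Z)\le W}\ \min_{\theta\in\Theta}\Big(\hat h(Z,\theta)+\frac{W-w(Z)}{\theta}\Big),$$
where $Z$ ranges over antichains of large nodes. Suppose that $w(S)\le W$, and let $Z$ consist of the topmost large nodes of $S$. Then $S$ has weight at most $W-w(Z)$ inside the clusters. By (1) and the definition of $\beta_u$, we get $X(y,S)\le U(y)$.

Now suppose that $F\ge F^*$. Obtain $y^*$ from an optimal placement by Lemma 1(a), and take $M$ and $\Theta$ from Lemma 3. Every $Z$ with $w(Z)\le W$ has $y^*(Z)\le1$. Apply Lemma 4 to the exposed clusters, with $W'=W-w(Z)$ and $s=1-y^*(Z)$. It gives a $\theta$ with $h(Z,\theta)+W'/\theta\le1+3\eta$. Lemma 3 then yields
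$$U(y^*)\le1+7\eta.\tag{2}$$

**Signatures.** Let $\pi_v(o)$ be the least weight of an antichain of large nodes in $T(v)$ with outcome $o$, or $\infty$ if there is none. The composition rule computes it from the children's values by minima and sums. Define
$$G_v(\theta)=\begin{cases}\max\{y(v)-w_v/\theta,\ \sum_cG_c(\theta)\}&\text{if $v$ is small,}\\ \sum_{c\notin M}G_c(\theta)&\text{if $v$ is large,}\end{cases}$$
where $c$ ranges over the children of $v$. For small $v$, this is $\beta_v(\theta)$. For marked $v$, it is the sum of $\beta_u(\theta)$ over the clusters in $T(v)$.

Write $w(\mathbf o)=\sum_{a\in M(\mathbf o)}\pi_a(o_a)$. For given outcomes, the maximum in $U$ is attained by antichains of least weight. Therefore
$$U(y)=\max_{\mathbf o:\,w(\mathbf o)\le W}\ \min_{\theta\in\Theta}\Big(b(\mathbf o)+\sum_{a\in M(\mathbf o)}G_a(\theta)+\frac{W-w(\mathbf o)}{\theta}\Big).\tag{3}$$

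Although the weights are binary, $\pi_v(o)$ takes few values. An antichain of large nodes in $T(v)$ contains at most two ancestors of exits, and its other members have size above $\tau$. If there are more than $2/\tau+1$ other members, discarding the excess leaves the outcome unchanged. So every finite $\pi_v(o)$ is a sum of at most $2/\tau+3$ node weights.

**Dynamic programming.** Let $d_v(y,y')=\infty$ if $y(v)\ne y'(v)$. Otherwise, let it be the largest absolute difference between corresponding signature coordinates, with two infinite values counted as equal. If the children's distances are finite, both vectors use the same recurrences at $v$. These recurrences are 1-Lipschitz in each child's signature, so condition (i) of Lemma 2 holds.

Set $\gamma=\eta/(n|M|)$. The key records $y(v)$ and every $\pi_a(o)$ exactly, and every $G_a(\theta)\in[0,3n]$ rounded down to a multiple of $\gamma$. There are $(n/\delta)^{O(\delta^{-5})}$ keys.

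**Proof of Theorem 2:** To test a value $F$, enumerate all markings $M$ and all nonempty $\Theta\subseteq\Gamma$ with $|\Theta|\le2/\eta$. Apply Lemma 2 to each pair. The test succeeds if some listed admissible $y$ has $U(y)\le t$. Lemma 1(b) then gives a placement with worst-case loss at most $(1+\delta)F$.

Suppose that $F\ge F^*$, and take the pair for which (2) holds. Its list contains an admissible $y$ with $d_r(y,y^*)\le\eta/|M|<1$. The values $\pi_a(o)$ are integers or infinite, so they agree for $y$ and $y^*$. By (3), $U(y)\le U(y^*)+\eta\le t$, and the test succeeds.

In particular, the test succeeds at $F=N$. Binary search finds an integer $F$ at which it succeeds, such that either $F=0$ or it fails at $F-1$. In both cases $F\le F^*$. Since $|\Gamma|$ is polynomial in $|I|/\delta$, the enumeration and the evaluation of (3) fit within the stated time. □

## 5. Probabilistic failures: Multiplicative and additive approximations

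Let $D$ be the product of the denominators of the $p_v$. Every event of positive probability has probability at least $1/D$. Set
$$\xi=\frac1{\lceil5/\varepsilon\rceil},\qquad\tau=\frac{\eta^2}{16\lceil\log_2(1/\xi)\rceil},\qquad K=\lceil\log_2(D/\xi)\rceil.$$
Let $\Gamma=\{\theta_1,2\theta_1,\dots,K\theta_1\}$, where $\theta_1=(R/\eta)\ln(1+1/R)$. Then $\ln2\le\eta\theta_1\le1$. Moreover, $e^{\theta x}$ is rational whenever $\theta\in\Gamma$ and $x$ is a multiple of $1/R$.

### 5.1 A converse to the Chernoff bound

**Lemma 5.** *Let $Y$ be a finite sum of independent random variables with values in $[0,\tau]$. Let $\beta(\theta)=\theta^{-1}\ln\mathbb E e^{\theta Y}$, and let $0\le s\le1$. Then either $\Pr[Y>s]\ge1-\xi$, or some $\theta\in\Gamma$ satisfies*
$$\beta(\theta)\le s+2\eta\qquad\text{and}\qquad e^{\theta(\beta(\theta)-s-4\eta)}\le\max\{\Pr[Y>s],\ 2^{-K}\}.$$

*Proof.* Let $\Pr_\theta$ be the measure with density $e^{\theta(Y-\beta(\theta))}$ relative to the original one, and let $m(\theta)$ be the mean of $Y$ under it. Then $m$ is the derivative of $\ln\mathbb Ee^{\theta Y}$, and $m(0)=\mathbb EY$. Under $\Pr_\theta$ the summands remain independent and lie in $[0,\tau]$, so
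$$0\le m'(\theta)=\mathrm{Var}_\theta(Y)\le\tau\,m(\theta).$$
Since $\beta(\theta)$ is the average of $m$ over $[0,\theta]$, we have $\beta(\theta)\le m(\theta)$. Since $\tau\theta_1\le\eta/16$, we also have $m(\theta+\theta_1)\le e^{\eta/16}m(\theta)$. We distinguish three cases.

*Case 1: $m(\theta_1)\ge s+\eta$.* Then $\mu=\mathbb EY\ge e^{-\eta/16}(s+\eta)\ge s+\eta/2$. The function $(x-s)^2/x$ increases for $x>s$, so $(\mu-s)^2/\mu\ge\eta^2/8$. The Chernoff bound for the lower tail gives
$$\Pr[Y\le s]\le\exp\Big(-\frac{(\mu-s)^2}{2\tau\mu}\Big)\le e^{-\eta^2/(16\tau)}\le\xi.$$

*Case 2: $m(K\theta_1)<s+\eta$.* Take $\theta=K\theta_1$. Then $\beta(\theta)\le s+\eta$, and the exponential in the statement is at most $e^{-\theta\eta}\le2^{-K}$.

*Case 3: neither holds.* Let $\theta$ be the least element of $\Gamma$ with $m(\theta)\ge s+\eta$. Then $m(\theta)\le e^{\eta/16}(s+\eta)\le s+2\eta$, which gives the bound on $\beta(\theta)$. By Chebyshev's inequality,
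$$\Pr\nolimits_\theta[s<Y<s+3\eta]\ge1-2\tau/\eta^2\ge1/2.$$
Returning to the original measure, and using $e^{-\theta\eta}\le1/2$, we obtain
$$\Pr[Y>s]\ge\tfrac12e^{\theta(\beta(\theta)-s-3\eta)}\ge e^{\theta(\beta(\theta)-s-4\eta)}.\qquad□$$

### 5.2 Multiplicative error for HierProbFAP

Define $\beta_u(\theta)=\theta^{-1}\ln\mathbb Ee^{\theta X_u}$. It takes values in $[0,y(u)]$ and is nondecreasing by the power mean inequality. Given $M$ and $\Theta$, let $Z$ be the random set of topmost failed large nodes, and put
$$U(y)=\mathbb E\Big[\min\Big\{1,\ \min_{\theta\in\Theta}e^{\theta(\hat h(Z,\theta)-t)}\Big\}\Big].$$
A minimum over the empty set is $\infty$.

**Lemma 6.** *(a) For all $y$, $M$ and $\Theta$, we have $\Pr[X(y,S)>t]\le U(y)$.*

*(b) For every $y$, the sets $M$ and $\Theta$ of Lemma 3 give*
$$U(y)\le\frac{\Pr[X(y,S)>1]}{1-\xi}+\frac\xi D.$$

*Proof.* Condition on the states of all large nodes. This fixes $Z$. The cluster losses $X_u$ remain independent and keep their distributions. Part (a) follows from (1) and Markov's inequality, applied to the exponential of $\theta$ times the right side of (1).

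For (b), let $\rho$ be the conditional probability that $X>1$. It suffices to bound the integrand of $U$ by $\rho/(1-\xi)+2^{-K}$. This is immediate if $\rho\ge1-\xi$, which includes the case $y(Z)>1$.

Otherwise, apply Lemma 5 to $Y=\sum_{u\text{ exposed}}X_u$ and $s=1-y(Z)$. Here $\Pr[Y>s]=\rho$, and independence gives $\beta(\theta)=h(Z,\theta)-y(Z)$. We obtain a $\theta$ with
$$h(Z,\theta)\le1+2\eta\qquad\text{and}\qquad e^{\theta(h(Z,\theta)-1-4\eta)}\le\max\{\rho,2^{-K}\}.$$
Lemma 3 supplies a $\theta'\in\Theta$ with $\theta'\ge\theta$ and
$$\hat h(Z,\theta')-t\le h(Z,\theta)-1-4\eta<0.$$
Because these quantities are negative, $e^{\theta'(\hat h(Z,\theta')-t)}\le e^{\theta(h(Z,\theta)-1-4\eta)}\le\max\{\rho,2^{-K}\}$. □

**Signatures.** Let $\pi_v(o)$ be the probability that the topmost failed large nodes of $T(v)$ have outcome $o$. For small $v$, the outcome is always $(0,\emptyset)$. For large $v$, it is $(b(\{v\}),\emptyset)$ with probability $p_v$. With the remaining probability, it is composed from independent outcomes at the unmarked children, by the rule of Section 3.3. Define
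$$G_v(\theta)=\begin{cases}p_ve^{\theta y(v)}+(1-p_v)\prod_cG_c(\theta)&\text{if $v$ is small,}\\ \prod_{c\notin M}G_c(\theta)&\text{if $v$ is large.}\end{cases}$$
For small $v$, this is $\mathbb Ee^{\theta X_v}$. For marked $v$, it is the product of $e^{\theta\beta_u(\theta)}$ over the clusters in $T(v)$. Outcomes in different pieces are independent, so
$$U(y)=\sum_{\mathbf o}\Big(\prod_{a\in M}\pi_a(o_a)\Big)\min\Big\{1,\ \min_{\theta\in\Theta}e^{\theta(b(\mathbf o)-t)}\prod_{a\in M(\mathbf o)}G_a(\theta)\Big\}.\tag{4}$$

All signature coordinates are rationals whose length is polynomial in $|I|/(\delta\varepsilon)$. Thus signatures and (4) can be computed exactly.

**Dynamic programming.** Let $d_v(y,y')=\infty$ if $y(v)\ne y'(v)$, or if the two signatures have zeros in different coordinates. Otherwise, let it be the largest absolute difference between the logarithms of corresponding nonzero coordinates.

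Once $y(v)$ is fixed, each $\pi$ or $G$ coordinate at $v$ is a polynomial in the children's coordinates. The polynomial has nonnegative coefficients, and each monomial uses at most one coordinate from each child. Condition (i) of Lemma 2 follows.

Set $\gamma=\xi/(2n|M|)$. The key records $y(v)$, the positions of the zeros, and $\lfloor\log_{1+\gamma}x\rfloor$ for every other coordinate $x$. Each nonzero $\pi_a(o)$ lies in $[1/D,1]$, and each $G_a(\theta)$ lies in $[1,e^{3nK/\eta}]$. Hence there are $(|I|/(\delta\varepsilon))^{O(\kappa^{-2})}$ keys.

**Proof of Theorem 3:** Enumerate all markings $M$ and all $\Theta\subseteq\Gamma$ with $|\Theta|\le2/\eta$. For each pair, apply Lemma 2 and evaluate (4) on the admissible vectors in the list. Select the vector with the smallest value overall, and convert it to a placement $P$ by Lemma 1(b). By Lemma 6(a), this value is an upper bound on $\Pr[\mathrm{loss}(P,S)>(1+\delta)F]$.

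Obtain $y^*$ from an optimal placement by Lemma 1(a), so that $\Pr[X(y^*,S)>1]\le\rho^*$. Consider the pair $M,\Theta$ that Lemma 3 provides for $y^*$. Its list contains an admissible $y$ with $d_r(y,y^*)\le n\gamma$. Each term of (4) involves products of at most $2|M|$ coordinates, so $U(y)\le e^{2|M|n\gamma}U(y^*)=e^\xi U(y^*)$. Lemma 6(b) now gives
$$\Pr[\mathrm{loss}(P,S)>(1+\delta)F]\le e^\xi\Big(\frac{\rho^*}{1-\xi}+\frac\xi D\Big).$$

Recall that $\xi\le1/10$. If $\rho^*>0$, then $\rho^*\ge1/D$, and the right side is at most $(1+5\xi)\rho^*\le(1+\varepsilon)\rho^*$. If $\rho^*=0$, the right side is below $1/D$, so the left side is zero.

There are at most $(n+1)^{O(1/\kappa)}(K+1)^{2/\eta}$ pairs to enumerate, and (4) has $(1/\kappa)^{O(1/\kappa)}$ terms. Since $1/\kappa=O(\delta^{-3}\log(1/\varepsilon))$, the running time is as stated. □

### 5.3 Additive error with an exact failure bound

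**Proof of Theorem 5:** We now use the original integer $F$ and the sizes $0,1,\dots,F+1$. The allowance equals the size, except that size $F+1$ has allowance $N$.

Capping the machine loads of an optimal placement at $F+1$ gives an admissible $y^*$ with $\Pr[X(y^*,S)>F]=\rho^*$. Conversely, any admissible $y$ yields a placement that loses at most $F$ tasks whenever $X(y,S)\le F$. Each $X_v$ takes values in $\{0,\dots,q-1\}$. Its distribution can be computed exactly by convolution up the tree, in time polynomial in $|I|$ and $q$.

Let $f$ be the indicator of $\{F+1,\dots,q-1\}$ on $\mathbb Z_q$. Write $f(x)=\sum_k\hat f(k)\zeta^{kx}$, where $\zeta=e^{2\pi\mathrm i/q}$. Summing a geometric series gives $|\hat f(k)|\le1/(2\min\{k,q-k\})$ for $0<k<q$. So $\sum_k|\hat f(k)|\le\Lambda$ for an integer $\Lambda=O(\log q)$.

Sample $k$ with probability proportional to $|\hat f(k)|$, and divide $\mathrm{Re}(\hat f(k)\zeta^{kx})$ by that probability. The result has mean $f(x)$ and absolute value at most $\Lambda$. Average $m=O(\varepsilon^{-2}\log^3q)$ independent samples. By Hoeffding's inequality and a union bound over $x$, some choice of samples gives a function
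$$g(x)=\sum_{j=1}^m\mathrm{Re}\big(c_j\zeta^{k_jx}\big)\qquad\text{with}\qquad\sum_j|c_j|\le\Lambda,\quad\max_x|f(x)-g(x)|\le\varepsilon/4.$$

Enumerate all $q^m$ tuples $(k_1,\dots,k_m)$. The numbers $\varphi_v(j)=\mathbb E\zeta^{k_jX_v}$ lie in the unit disc and satisfy
$$\varphi_v(j)=p_v\zeta^{k_jy(v)}+(1-p_v)\prod_c\varphi_c(j).$$
Let $d_v(y,y')=\infty$ if $y(v)\ne y'(v)$, and $\max_j|\varphi_v(j)-\varphi'_v(j)|$ otherwise. The recurrence implies condition (i) of Lemma 2.

Set $\gamma=\varepsilon/(2n\Lambda)$. The key records $y(v)$ and, for each $j$, a computed point within $\gamma/2$ of $\varphi_v(j)$ on a square grid of spacing $\gamma/4$. There are $(q/\varepsilon)^{O(m)}$ keys.

For the tuple that defines $g$, the list contains an admissible $y$ with $d_r(y,y^*)\le n\gamma$. The values of $\mathbb Eg(X)$ for $y$ and $y^*$ then differ by at most $\Lambda n\gamma=\varepsilon/2$. Hence $\Pr[X(y,S)>F]\le\rho^*+\varepsilon$. We evaluate this probability exactly for every listed admissible vector and return a placement for the best one. □

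## 6. Conclusions and open problems

Failure-aware placement of identical tasks admits approximation schemes at any depth, in both failure models. Under independent failures, a slight relaxation of the loss bound permits a multiplicative guarantee on the failure probability. Unless P = NP, such a guarantee requires this relaxation.

Theorem 5 gives only quasi-polynomial time for polynomially bounded $F$. We leave open whether an additive error with exact $F$ is achievable in polynomial time on all trees. The exponents in Theorems 2 and 3 are too large for practice, and it would be useful to know whether the exponent of $|I|$ can be made independent of $\delta$. The extension to tasks of different sizes, raised in [12], is not addressed here.
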